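\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{SA-\arabic{lem}}
\setlist[enumerate]{label=\normalfont(\roman*),noitemsep,leftmargin=*}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\tL}{\mathtt{L}}
\newcommand{\tB}{\mathtt{B}}
\newcommand{\CI}{\widehat{\mathrm{I}}}
\newcommand{\LB}{\tau_{\mathtt{LBATE}}}

\begin{document}

\title{The Largest Effect in Boundary Discontinuity Designs:\\ Exact Minimax Estimation and Inference}
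\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a boundary discontinuity design, a confidence interval for the \textit{Largest Boundary Average Treatment Effect} (LBATE) can be read off a uniform band for the whole treatment effect curve. We determine how much shorter an honest interval can be. For every H\"older smoothness $s$, score dimension $d$, and polyhedral boundary, we obtain the exact asymptotic minimax constants for both the curve and its maximum. The ratio of the optimal interval length to the optimal band width lies between $1/2$ and $2^{-2s/(2s+d)}$, and equals the upper value whenever $s>2$. For a bivariate score, Lipschitz regression functions, and equal variances, it is $\frac12(3\pi/4)^{1/4}$. A single interval attains the minimax constant, attains the optimal constant under homogeneous effects, and loses its logarithmic factor at well-separated maxima. The results also give the exact minimax constant for the maximum of an ordinary regression function at every smoothness.
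\end{abstract}

\section{Introduction}

We study the largest causal effect in a boundary discontinuity (BD) design. Unit $i$ has a score $X_i\in\R^d$ and potential outcomes $Y_i(0)$ and $Y_i(1)$, and it is treated when its score falls on one side of a known boundary $\B$. Cattaneo, Titiunik and Yu \cite{CTY} develop local polynomial methods for the \textit{Boundary Average Treatment Effect Curve} (BATEC) and for its maximum, the LBATE:
\[
\tau(x)=\E[Y_i(1)-Y_i(0)\mid X_i=x],\quad x\in\B,
\qquad\qquad
\LB=\sup_{x\in\B}\tau(x).
\]
Their interval for the LBATE is a projection. Its endpoints are the maxima of the lower and upper edges of a confidence band for the BATEC, and they note that it is conservative. In their application to the Colombian \textit{Ser Pilo Paga} subsidy, the intention-to-treat interval is $(0.263,0.472)$, about three times as long as the interval for the average effect along the boundary. How much of this length is inherent in the parameter, and how much comes from covering the whole curve?

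Worst-case rates cannot answer this question, because the curve and its maximum have the same one. With $s$ derivatives it is
\[
\psi_n=\Big(\frac{\log n}{n}\Big)^{r},\qquad r=\frac{s}{2s+d}.
\]
We therefore compute the constants.

There are three main findings. First, the narrowest honest band has worst-case width $(\Lambda_\tB+o(1))\psi_n$, and the shortest honest LBATE interval has worst-case length $(\Lambda_\tL+o(1))\psi_n$. The minimax estimation errors are half of these quantities. Both constants are given by extremal problems on the tangent cones of the assignment regions. We allow for a random design, unknown heteroskedasticity, and errors with polynomial moments.

Second, the maximum is always strictly easier than the curve:
\[
\tfrac12\le\Lambda_\tL/\Lambda_\tB\le 2^{-2s/(2s+d)}.
\]
The right inequality is an equality for every $s>2$. For $d=2$, $s\le1$ and equal variances, we find both constants in closed form and both inequalities are strict. Corners of a planar boundary have no effect on either constant, however acute they are. When $d\ge3$, a sufficiently sharp edge determines both.

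Third, the interval that attains $\Lambda_\tL$ is also optimal away from the worst case. Under homogeneous effects it is asymptotically half as long as the best band is wide, and no honest interval is shorter. At a general distribution its length is governed by the covering numbers of the set of near-maximizers.

\subsection{Organization and Related Literature}

Section \ref{sec:setup} gives the model, the extremal problems, and the procedures. The extremal problems are moduli of continuity in the sense of Donoho and Liu \cite{DL}. For their use with linear estimands in discontinuity designs, see \cite{AK,IW}. Our procedure inverts a test that spends most of its level where the candidate curve is highest. We take this idea from Zrnic and Fithian \cite{ZF}, who treat finitely many means. It is also related to inequality selection for intersection bounds \cite{CLR} and to multiscale testing \cite{DS}.

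Section \ref{sec:batec} treats the BATEC, which serves as our benchmark. Exact sup-norm constants are due to Korostelev \cite{Kor} for $s\le1$ and to Donoho \cite{Don} for general $s$; see \cite{Ber} for multivariate classes. We extend this theory to a contrast of one-sided limits on a polyhedral set.

Section \ref{sec:lbate} contains the main results. The closest earlier work is by Lepskii \cite{Lep}, who found the exact constant for the maximum of a univariate H\"older signal in white noise. As far as we know, that result is confined to $s\le1$. Functionals whose level sets are unions of convex sets, including maxima, are studied in \cite{JN}, following \cite{CL}; those general results do not give exact constants. Our lower bound uses the mixture argument of sup-norm testing \cite{LT,DS}, but around a null function that is itself part of the extremal problem. When the analyst chooses the design points sequentially, the role of near-maximizers is studied in \cite{WBS,Zhao}. The effect at an estimated best location \cite{AKM} is a different target from the LBATE.

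Section \ref{sec:ext} treats ordinary regression and lists what remains open. The supplemental appendix contains the proofs.

\subsection{Notation}

Let $p=\lceil s\rceil-1$. For a $p$ times continuously differentiable $\phi:\R^d\to\R$, put
\[
[\phi]_s=\sup_{u\ne w}\frac{|\nabla^p\phi(u)-\nabla^p\phi(w)|}{|u-w|^{s-p}},
\]
where $|\cdot|$ is the Euclidean norm for vectors and the operator norm for tensors. We also write $|\cdot|$ for the length of an interval and the volume of a cube. For a pair of functions $m=(m_0,m_1)$, let $\tau_m=m_1-m_0$ and $\theta(m)=\max_{\B}\tau_m$. The standard normal distribution function is $\Phi$. The constant $C$ does not depend on $n$ and may change from line to line.

\section{Setup}\label{sec:setup}

The support $\X\subset\R^d$ of the score, $d\ge2$, is partitioned into a control region $\A_0$ and a treatment region $\A_1$. We observe $n$ independent copies of $(Y_i,X_i)$, where $Y_i=Y_i(t)$ if $X_i\in\A_t$.

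\begin{assumption}[Boundary]\label{as:b}
The set $\X$ is the union of a finite simplicial complex. The closures $\bar\A_0$ and $\bar\A_1$ are unions of two disjoint families of its $d$-simplices. The set $\B\subseteq\bar\A_0\cap\bar\A_1$ is a nonempty union of its $(d-1)$-simplices.
\end{assumption}

For $d=2$ the boundary is piecewise linear, as in \cite{CTY}. It may reach the edge of the support, and it may be only a part of the common boundary of the two regions.

\begin{assumption}[DGP]\label{as:d}
Fix $s>0$, $L>0$, $v>d/s$, and continuous positive functions $f_X,\sigma_0,\sigma_1$ on $\X$, where $f_X$ is a density. Fix $M$ larger than the $(2+v)$th absolute moment of $\mathsf{Normal}(0,\max_{t,x}\sigma_t^2(x))$. The model $\cP$ consists of all distributions $P$ such that, for $t\in\{0,1\}$,
\begin{enumerate}
\item $X_i$ has density $f_X$, and $Y_i(t)$ has conditional variance $\sigma_t^2(X_i)$;
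\item $\E[Y_i(t)\mid X_i]=\mu_t(X_i)$, where $\mu=(\mu_0,\mu_1)$ belongs to
$\cH=\{m:[m_0]_s\le L,\ [m_1]_s\le L\}$;
\item $\E[|Y_i(t)|^{2+v}\mid X_i]\le M$.
\end{enumerate}
\end{assumption}

With $s=p+1$, this is a uniform version of Assumption 1 in \cite{CTY}, where $d=2$, $s\ge2$ and $v\ge2$. Both assumptions are in force throughout, so that $\tau=\tau_\mu$ and $\LB=\theta(\mu)$. Fix $\alpha\in(0,1/2)$. An interval or band is \textit{honest} if its smallest coverage probability over $\cP$ is at least $1-\alpha-o(1)$.

\subsection{Local Moduli}

A \textit{face} is the relative interior of a simplex of the complex contained in $\B$. Let $k(x)$ be the dimension of the face containing $x\in\B$. Let $\sC_0(x)$, $\sC_1(x)$ and $\sB(x)$ be the tangent cones at $x$ of $\bar\A_0$, $\bar\A_1$ and $\B$. These cones are constant on each face and invariant under translations along it. Put
\[
V_t(x)=\frac{\sigma_t^2(x)}{f_X(x)},\qquad
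\|g\|_x^2=\sum_{t\in\{0,1\}}\frac1{V_t(x)}\int_{\sC_t(x)}g_t(u)^2\,du .
\]
With suprema over $m,m'\in\cH$ and $z\in\sB(x)$, define
\begin{align*}
\omega_\tB(x)&=\sup\big\{\tau_{m'}(z)-\tau_m(z):\ \|m'-m\|_x\le1\big\},\\
\omega_\tL(x)&=\sup\big\{\tau_{m'}(z):\ \|m'-m\|_x\le1,\ \tau_m\le0\text{ on }\sB(x)\big\}.
\end{align*}
The first modulus compares two curves at one point. The second compares their maxima. The constants of this paper are
\begin{equation}\label{eq:const}
\Lambda_\tB=\sup_{x\in\B}\omega_\tB(x)\Big(\frac{8k(x)}{2s+d}\Big)^r,
\qquad
\Lambda_\tL=\sup_{x\in\B}\omega_\tL(x)\Big(\frac{2k(x)}{2s+d}\Big)^r .
\end{equation}

\subsection{Estimators and Confidence Interval}

For each level $l=1,\dots,\bar l$, where $\bar l=\lceil\log_2\log n\rceil$, let $h_l=(2^l/n)^{1/(2s+d)}$. Tile $\R^d$ by a grid of closed cubes of side $h_l/l$. Call a cube $Q$ \textit{pure} if $Q\subseteq\A_t$ for some $t$. For such a cube and a candidate $m\in\cH$, let
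\[
T_Q(m)=\frac1{\widehat\sigma_Q\sqrt{N_Q}}\sum_{i:X_i\in Q}\big(Y_i-m_t(X_i)\big).
\]
Here $N_Q$ is the number of observations in $Q$, and $\widehat\sigma_Q^2$ is the sample variance of their outcomes. We set $T_Q=0$ if the denominator vanishes.

A \textit{boundary cube} $J$ is one that meets $\B$. Its \textit{window} is the block of $K_l=(2l^2+1)^d$ cubes centered at $J$. Let $S_J(m)$ be the Euclidean norm of the statistics $T_Q(m)$ over the pure cubes in the window. The \textit{type} $k_J$ is the smallest dimension of a face that meets the window. Within each level and type, order the boundary cubes by decreasing $\max_{J\cap\B}\tau_m$, breaking ties by a fixed rule. Let $R_J(m)\ge1$ be the resulting rank.

A candidate $m$ passes level $l$ if every boundary cube of that level with $R_J(m)\le\exp(2^l)$ satisfies
\begin{equation}\label{eq:test}
S_J(m)\le\sqrt{K_l}+\sqrt{2\log\big(R_J(m)/\alpha_l\big)},\qquad \alpha_l=\frac{\alpha}{2(d+1)4^l}.
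\end{equation}
Let $\cM_l$ be the set of $m\in\cH$ that pass levels $l,\dots,\bar l$. The interval $\CI$ is the closed convex hull of $\{\theta(m):m\in\cM_1\}$. The estimators $\widehat\tau(x)$ and $\widehat\tau_{\mathtt{LBATE}}$ are the midpoints of the ranges of $\tau_m(x)$ and $\theta(m)$ over $\cM_{\bar l}$, and are set to zero when undefined. Apart from the assignment regions, the procedures use only $s$, $L$ and $\alpha$. Outer probabilities are understood where needed.

\section{Boundary Average Treatment Effect Curve}\label{sec:batec}

We first establish the benchmark.

\begin{thm}[Minimax Constant: BATEC]\label{thm:B}\
\begin{enumerate}
\item If $c>\Lambda_\tB$, then $\inf_{P\in\cP}P[\sup_\B|\widehat\tau-\tau|\le c\psi_n/2]\to1$.
\item If $0<c<\Lambda_\tB$, then $\inf_{P\in\cP}P[\sup_\B|\widetilde\tau-\tau|\le c\psi_n/2]\to0$ for every estimator $\widetilde\tau$.
\end{enumerate}
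\end{thm}

Applying part (ii) to the center of a band shows that $\Lambda_\tB\psi_n$ is the smallest maximal width that an honest band can guarantee. The projection of a constant-width band is exactly as long as the band is wide. Hence $\Lambda_\tB\psi_n$ is also the best length available by projecting such a band, whatever its kernel, bandwidth, or bias correction.

\section{Largest Boundary Average Treatment Effect}\label{sec:lbate}

\subsection{Estimation and Uncertainty Quantification}

The next result identifies the minimax error and the shortest honest length.

\begin{thm}[Minimax Constant: LBATE]\label{thm:L}\
\begin{enumerate}
\item The interval $\CI$ is honest. If $c>\Lambda_\tL$, then
\[
\inf_{P\in\cP}P\big[|\CI|\le c\psi_n\big]\to1,\qquad
\inf_{P\in\cP}P\big[|\widehat\tau_{\mathtt{LBATE}}-\LB|\le c\psi_n/2\big]\to1 .
\]
\item If $0<c<\Lambda_\tL$, then every honest interval $\mathrm I$ and every estimator $\widetilde\theta$ satisfy
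\[
\sup_{P\in\cP}P\big[|\mathrm I|>c\psi_n\big]\ge1-2\alpha-o(1),\qquad
\sup_{P\in\cP}P\big[|\widetilde\theta-\LB|>c\psi_n/2\big]\ge\tfrac12-o(1).
\]
\end{enumerate}
\end{thm}

Geometry enters \eqref{eq:const} in two ways. A face of dimension $k$ offers about $n^{k/(2s+d)}$ locations at which a peak can hide, while its tangent cones determine how much data surround each location. In the plane, corners have $k=0$ and drop out, so the boundary matters only through the values of $V_0$ and $V_1$ on it. For $d\ge3$, edges have $k\ge1$. Taking $m=0$ and $m'=(0,\phi)$, with $\phi$ a radial bump, shows that $\omega_\tL(x)$ is at least a constant times $(V_1(x)/\vartheta)^r$, where $\vartheta$ is the solid angle of $\sC_1(x)$. Thus a sharp enough edge outweighs all flat parts of the boundary.

\subsection{Comparison with Confidence Bands}

\begin{thm}[Relative Length]\label{thm:R}\
\begin{enumerate}
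\item For every $s>0$, we have $0<\Lambda_\tB<\infty$ and $1/2\le\Lambda_\tL/\Lambda_\tB\le4^{-r}$.
\item If $s>2$, then $\Lambda_\tL/\Lambda_\tB=4^{-r}$.
\item Suppose $d=2$, $s\le1$, and $\sigma_0=\sigma_1$ on $\B$. Let $\bar V=\max_\B V_1$ and
$\gamma_s=\pi^{-1}\int_0^\pi(1+\sin^s\varphi)^{-2/s}d\varphi$. Then
\[
\Lambda_\tL=\Big(\frac{4(s+2)(2L)^{2/s}\,\bar V}{\pi s^2\gamma_s}\Big)^r,
\qquad
\frac{\Lambda_\tL}{\Lambda_\tB}=\frac1{2\gamma_s^{\,r}}\in\big(\tfrac12,4^{-r}\big).
\]
For $s=1$, these equal $(36L^2\bar V)^{1/4}$ and $\frac12(3\pi/4)^{1/4}$.
\end{enumerate}
\end{thm}

For a bivariate score, the ratio is about $0.619$ in the Lipschitz case of part (iii). It lies between $0.5$ and $0.63$ under the smoothness used for local linear methods ($s=2$), and it is about $0.595$ under that used for local quadratic methods ($s=3$).

The gain has two sources. A band must absorb the largest of many noise terms in both directions, whereas only the upward noise is maximized in the LBATE. This turns the $8$ in \eqref{eq:const} into a $2$. In addition, the lower of two competing curves must stay below its own maximum along the entire boundary, which turns $\omega_\tB$ into $\omega_\tL$. The second restriction costs nothing when $s>2$, because a steep concave quadratic can then be added without changing $[\cdot]_s$.

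In part (iii), the least favorable perturbation has the shape $(1-|u|^s-|u_2|^s)_+$, where $u_2$ is the coordinate normal to the boundary. For $s=1$ its support is bounded by two parabolas. The corresponding shape for the curve is the radial function $(1-|u|^s)_+$.

\subsection{Length at a Given Distribution}

An interval can be minimax and still be too long at typical distributions. We now bound the length at a fixed $P$, while still requiring coverage over all of $\cP$. Call $P\in\cP$ \textit{interior Gaussian} if the potential outcomes are conditionally normal and Assumption \ref{as:d} holds with some constants smaller than $L$ and $M$.

\begin{thm}[Homogeneous Effects]\label{thm:H}
Suppose that, under $P\in\cP$, the functions $\mu_0,\mu_1$ are polynomials of degree at most $p$ and $\tau$ is constant on $\B$.
\begin{enumerate}
\item If $c>\Lambda_\tB/2$, then $P[|\CI|\le c\psi_n]\to1$.
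\item If $P$ is interior Gaussian and $0<c<\Lambda_\tB/2$, then every honest interval satisfies $P[|\mathrm I|>c\psi_n]\ge1-2\alpha-o(1)$.
\end{enumerate}
\end{thm}

For a general $P$, let $\mathcal N_P(u)$ be the number of balls of radius $u$ needed to cover the set of near-maximizers $\{x\in\B:\tau(x)\ge\LB-u^s\}$. Define
\[
u_n(P,c)=\sup\big\{u>0:\ nu^{2s+d}\le c\log(e\,\mathcal N_P(u))\big\}.
\]

\begin{thm}[Heterogeneous Effects]\label{thm:I}\
\begin{enumerate}
\item There is $c_1<\infty$ such that $|\CI|=O_P(u_n(P,c_1)^s)$, uniformly over $P\in\cP$.
\item If $P$ is interior Gaussian and $\epsilon>0$, there is $c_0>0$ such that every honest interval satisfies
$P[|\mathrm I|\ge2^{-s}u_n(P,c_0)^s]\ge1-2\alpha-\epsilon-o(1)$.
\end{enumerate}
\end{thm}

For example, suppose $s\ge2$, and $\tau$ has finitely many maximizers and falls at least quadratically away from them. Then $\mathcal N_P$ is bounded and $|\CI|=O_P(n^{-r})$, which is the rate for the effect at a single known point. If $\tau$ equals its maximum along a segment, both bounds have order $\psi_n$, and the logarithm cannot be removed.

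\section{Extensions and Future Research}\label{sec:ext}

\subsection{The Maximum of a Regression Function}

Our arguments also apply without a discontinuity. Let $d\ge1$, and let $\B=\A_1=\X$ be a union of $d$-simplices of a finite complex. Set $m_0\equiv0$ throughout and omit all terms with $t=0$. The estimand is then $\max_\X\mu_1$.

\begin{thm}[Maximum of a Regression Function]\label{thm:C}
In this setting, Theorems \ref{thm:B}, \ref{thm:L}, \ref{thm:R}(i,ii), \ref{thm:H} and \ref{thm:I} hold as stated. Moreover, $\Lambda_\tL/\Lambda_\tB=1/2$ for $s\le1$.
\end{thm}

The case $d=1$, $s\le1$ is the regression counterpart of \cite{Lep}. The factor $1/2$ does not persist for smoother functions. For every $s>2$, the minimax constant for the maximum is $2^{-2s/(2s+d)}$ times the sup-norm constant.

\subsection{Open Problems}

For $1<s\le2$, the constant $\Lambda_\tL$ is characterized by \eqref{eq:const}, but we have no closed form for the ratio $\Lambda_\tL/\Lambda_\tB$. Our procedures are built to show attainability. They take $s$ and $L$ as known, their constants may be approached slowly, and we have not studied their computation. The lower bounds use Gaussian errors, so binary outcomes need a separate argument. Fuzzy designs and curved boundaries also remain to be treated.

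\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{SA-\arabic{section}}
\renewcommand{\theHsection}{SA.\arabic{section}}
\begin{center}\Large Supplemental Appendix\end{center}

\section{Preliminary Lemmas}

Besides standard concentration inequalities, we use three published results.
\begin{itemize}[leftmargin=*]
\item \textit{Hoffman's bound} \cite{Hof}. Suppose a finite system $a_j^\top u\le b_j$ is solvable. Then the distance from any $u$ to its solution set is at most $C\max_j(a_j^\top u-b_j)_+$, where $C$ depends only on the $a_j$.
\item \textit{Zaitsev's coupling} (\cite[Theorem 1.1]{Zai} with the Strassen--Dudley theorem). Let $W$ be a sum of independent centered variables bounded by $\beta$, with total variance one. For each $\epsilon>0$, $W$ can be coupled with a standard normal $\xi$ so that $|W-\xi|>\epsilon$ has probability at most $C\exp(-\epsilon/(C\beta))$, with $C$ universal.
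\item \textit{The von Bahr--Esseen inequality} \cite{BE}. For independent centered variables $W_j$ and $1\le q\le2$, we have $\E|\sum_jW_j|^q\le2\sum_j\E|W_j|^q$.
\end{itemize}

The map $m\mapsto\lambda^sm(\cdot/\lambda)$ preserves $\cH$ and multiplies $\|\cdot\|_x^2$ by $\lambda^{2s+d}$. Hence
\begin{equation}\label{eq:scale}
\text{under the constraint }\|m'-m\|_x^2\le D,\text{ the moduli become }D^r\omega_\tB(x)\text{ and }D^r\omega_\tL(x).
\end{equation}
In particular, for fixed cones, the moduli are continuous in $(V_0,V_1)$. Also, $\omega_\tB(x)$ is the supremum of $\tau_g(z)$ over $g\in2\cH$ with $\|g\|_x\le1$, as one sees by taking $m'=-m=g/2$.

The first lemma localizes a function at almost no cost in smoothness.

\begin{lem}[Cutoff]\label{lem:cut}
For all $A,\epsilon>0$ there is a smooth compactly supported $\chi:\R^d\to[0,1]$, equal to one on $\{|u|\le A\}$, such that $[\chi\phi]_s\le[\phi]_s+\epsilon$ whenever $[\phi]_s\le A$ and $\max_{j\le p}|\nabla^j\phi(0)|\le A$.
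\end{lem}

\begin{lem}[Moduli]\label{lem:mod}
Let $x\in\B$.
\begin{enumerate}
\item We have $0<\omega_\tB(x)\le C$. If $g\in2\cH$ and $\|g\|_x<\infty$, then $\tau_g(z)\to0$ as $|z|\to\infty$ in $\sB(x)$.
\item Neither modulus changes if $m,m'$ must be compactly supported with $\|m'-m\|_x<1$.
\item We have $\frac124^r\omega_\tB(x)\le\omega_\tL(x)\le\omega_\tB(x)$, with equality on the right if $s>2$.
\end{enumerate}
\end{lem}

Let $\cE_n$ be the event that every pure cube $Q\subseteq\A_t$ of every level, with center $c_Q$, satisfies
\[
\Big|\frac{N_QV_t(c_Q)}{n|Q|\widehat\sigma_Q^2}-1\Big|\le\epsilon_n .
\]

\begin{lem}[Coverage]\label{lem:cov}
There is a sequence $\epsilon_n\to0$ such that, uniformly over $P\in\cP$ and $1\le l\le\bar l$,
\[
P[\cE_n]\to1,\qquad P[\mu\notin\cM_l]\le2^{1-l}\alpha+o(1).
\]
\end{lem}

The next lemma is deterministic and is the core of the upper bounds. Write $\bar\omega_\tB(k)$ and $\bar\omega_\tL(k)$ for the suprema of the moduli over $\{x:k(x)\ge k\}$.

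\begin{lem}[Local Bounds]\label{lem:loc}
For each $\epsilon>0$ there is $l_\epsilon$ such that the following holds on $\cE_n$ whenever $l_\epsilon\le l\le\bar l$. Let $J$ be a boundary cube of level $l$, let $x\in J\cap\B$, and let $m,m'\in\cH$ satisfy $S:=S_J(m)+S_J(m')\le4\cdot2^{l/2}$. Then
\begin{enumerate}
\item $\tau_{m'}(x)-\tau_m(x)\le\bar\omega_\tB(k_J)(S^2/n)^r+\epsilon h_l^s$;
\item if $[m_0]_s=[m_1]_s=0$, then {\normalfont(i)} holds with $\frac124^r\bar\omega_\tB(k_J)$ in place of $\bar\omega_\tB(k_J)$;
\item $\min_\B(\tau_{m'}-\tau_m)\le\epsilon h_l^s$;
\item $\tau_{m'}(x)-\theta(m)\le\bar\omega_\tL(k_J)(S^2/n)^r+\epsilon h_l^s$.
\end{enumerate}
\end{lem}

The lower bounds share the following construction. Fix $x_0\in\B$ with $k=k(x_0)\ge1$, and fix $0<\kappa<k$. Put
\[
h=\Big(\frac{\log n}n\Big)^{1/(2s+d)},\qquad N=\lceil h^{-\kappa}\rceil,\qquad D_\kappa=\frac{2\kappa}{2s+d},
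\]
so that $h^s=\psi_n$ and $2\log N=(D_\kappa+o(1))\log n$. Choose points $y_1,\dots,y_N$ from a cubic lattice of spacing $Ah$ in the face of $x_0$, all within distance $O(h^{1-\kappa/k})$ of $x_0$. For a compactly supported pair $g$, let
\[
g^{(j)}=h^sg\Big(\frac{\cdot-y_j}h\Big),\qquad
\delta_j^2(g)=\sum_{t\in\{0,1\}}\sum_{i:X_i\in\A_t}\frac{g_t^{(j)}(X_i)^2}{\sigma_t^2(X_i)}.
\]

\begin{lem}[Separated Perturbations]\label{lem:sep}
Let $m,m'\in\cH$ be compactly supported, and let $A$ be large enough.
\begin{enumerate}
\item Every sum over $j\le N$ whose $j$th term is $m^{(j)}$ or $m'^{(j)}$ belongs to $\cH$, and its terms have disjoint supports. For large $n$, the sets $\bar\A_t$ and $\B$ coincide with $y_j+\sC_t(x_0)$ and $y_j+\sB(x_0)$ on the support of the $j$th term.
\item We have $\max_j|\delta_j^2(m'-m)/\log n-\|m'-m\|_{x_0}^2|\to0$ in probability.
\end{enumerate}
\end{lem}

\section{Proofs}

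\subsection{Proof of Lemma \ref{lem:cut}}

Let $\chi_0:\R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For large $\lambda$, put $\chi(u)=\chi_0(\lambda^{-1}\log|u|)$ and $\chi(0)=1$. Write $\gamma=s-p\in(0,1]$ and $\langle u\rangle=|u|\vee1$. Then $|\nabla^j\chi(u)|\le C\lambda^{-1}\langle u\rangle^{-j}$ for $1\le j\le p+1$. Taylor's theorem gives $|\nabla^j\phi(u)|\le C\langle u\rangle^{s-j}$ for $j\le p$.

By the Leibniz rule, $\nabla^p(\chi\phi)=\chi\nabla^p\phi+W$, where $W$ is continuously differentiable, vanishes on the unit ball, and satisfies
\[
|W(u)|\le C\lambda^{-1}|u|^\gamma,\qquad |\nabla W(u)|\le C\lambda^{-1}|u|^{\gamma-1}.
\]
Let $|u|\le|w|$. Using the first bound if $|u-w|\ge|w|/2$, and the second otherwise, we get $|W(u)-W(w)|\le C\lambda^{-1}|u-w|^\gamma$. Next,
\[
|\chi(u)\nabla^p\phi(u)-\chi(w)\nabla^p\phi(w)|\le[\phi]_s|u-w|^\gamma+|\chi(u)-\chi(w)|\,|\nabla^p\phi(u)|.
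\]
The last term is at most $C\lambda^{-1}\log(1+|u-w|/\langle u\rangle)\langle u\rangle^\gamma\le C\lambda^{-1}|u-w|^\gamma$. Taking $\lambda$ large finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:mod}}

(i) The cone $\sC_t(x)$ is a finite union of convex cones with nonempty interior. If $z$ belongs to one of them, the translate of that cone by $z$ is contained in $\sC_t(x)$. Compare $g_t$ with its Taylor polynomial at $z$, and use the equivalence of norms on polynomials. For all $\rho>0$, this gives
\[
|g_t(z)|\le C\rho^s+C\rho^{-d/2}\Big(\int_{\sC_t(x)\cap\{|u-z|\le\rho\}}g_t^2\Big)^{1/2}.
\]
Taking $\rho=1$ bounds $\omega_\tB$, uniformly because there are finitely many faces. Letting $|z|\to\infty$ and then $\rho\to0$ gives the decay. A small smooth bump shows that $\omega_\tB(x)>0$.

(ii) Given admissible $m,m',z$, apply Lemma \ref{lem:cut} with $A$ large, and multiply both pairs by $\chi L/(L+\epsilon)$. All constraints are preserved, the norm becomes smaller than one, and the objective is multiplied by $L/(L+\epsilon)$.

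(iii) The right inequality holds because $\tau_m(z)\le0$. For the left one, let $g\in2\cH$ with $\|g\|_x^2\le4$. The choice $m=0$, $m'=g/2$ is admissible for $\omega_\tL$, and \eqref{eq:scale} gives the claim.

Now let $s>2$. By (ii), there are a compactly supported $g\in2\cH$ and $z\in\sB(x)$ with $\|g\|_x\le1$ and $\tau_g(z)>\omega_\tB(x)-\epsilon$. Put
\[
q(u)=\tfrac12\tau_g(z)-\epsilon-A|u-z|^2,\qquad m=-\tfrac12g+(0,q),\qquad m'=\tfrac12g+(0,q).
\]
Since $[q]_s=0$, both pairs belong to $\cH$. The function $\tau_g$ is bounded and continuous. Hence, for large $A$,
\[
\tau_m(u)=\tfrac12(\tau_g(z)-\tau_g(u))-\epsilon-A|u-z|^2\le0\quad\text{for all }u.
\]
Finally, $\tau_{m'}(z)>\omega_\tB(x)-2\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:cov}}

All statements are uniform over $\cP$, and $a>0$ denotes a small constant that may decrease from line to line. There are $O(n)$ pure cubes in total, and each has $n|Q|\ge n^{2r}/\bar l^{\,d}$. By Bernstein's inequality, $N_Q/(n\int_Qf_X)\to1$ uniformly in $Q$, in probability. We condition on scores for which this convergence holds.

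Let $\varepsilon_i=Y_i-\E[Y_i\mid X_i]$. Since $v>d/s$, we can choose $b=n^\eta$ with $1/(2+v)<\eta<r$. Let $\bar\varepsilon_i=\varepsilon_i\mathbf 1(|\varepsilon_i|\le b)$. With probability $1-O(nb^{-2-v})\to1$, we have $\bar\varepsilon_i=\varepsilon_i$ for all $i$. Conditionally on the scores, $\bar\varepsilon_i$ has mean $O(b^{-1-v})=O(n^{-1/2-a})$ and variance $\sigma_t^2(X_i)+O(n^{-a})$. Let $s_Q^2$ be the average of these variances over $Q$.

We have $b^2/N_Q\le n^{-a}$. Bernstein's inequality, applied to $\bar\varepsilon_i$ and $\bar\varepsilon_i^2$, shows that with probability tending to one their averages over each $Q$ are $O(n^{-a})$ and $s_Q^2+O(n^{-a})$. The bound on $[\mu_t]_s$ and the bound $|\mu_t|\le M^{1/(2+v)}$ on $\X$ imply that $\mu_t$ oscillates by $O(h_{\bar l}^{s\wedge1})$ on $Q$. Therefore $\widehat\sigma_Q^2=s_Q^2+O(n^{-a})$ for all $Q$. Uniform continuity of $f_X$ and $\sigma_t$ now gives the first claim.

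Within a level, the centered and standardized sums of the $\bar\varepsilon_i$ over different cubes are independent, and their summands are bounded by $n^{-a}$. Apply Zaitsev's coupling to each of them. This gives standard normal variables $\xi_Q$, independent within each level, such that with probability tending to one
\[
|T_Q(\mu)|\le(1+n^{-a})(|\xi_Q|+n^{-a})\quad\text{for all pure cubes of all levels}.
\]
The ranks $R_J(\mu)$ are not random. Consider a cube of level $l$ and rank $j\le\exp(2^l)$, and let $w=\sqrt{2\log(j/\alpha_l)}$, so that $1\le w\le C\sqrt{\log n}$. If $\mu$ violates \eqref{eq:test} at this cube, the vector of the $\xi_Q$ in its window has norm above $\sqrt{K_l}+w-n^{-a}$. By Gaussian concentration, for large $n$ this has probability at most
\[
\exp(-(w-n^{-a})^2/2)\le\tfrac43\alpha_l/j .
\]
Summing over ranks and over at most $d+1$ types gives at most $\frac43(d+1)(1+2^l)\alpha_l\le2^{-l}\alpha$. Summing over levels proves the second claim. \qed

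\subsection{Proof of Lemma \ref{lem:loc}}

Suppose one of the four claims fails along a sequence with $l\to\infty$. Then $n\to\infty$ and $h=h_l\to0$. We suppress the index of the sequence and pass to subsequences freely. In particular, we assume that $k_J=k$ is constant and that $S^2/2^l\to D$. Then $(S^2/n)^r=(D^r+o(1))h^s$.

\medskip\textit{Step 1: Geometry.}
We may assume that, for each simplex of the complex, its distance from $x$ is either $O(h)$ or of larger order than $h$. By Hoffman's bound, the simplices of the first kind are closed under intersection. So there is a smallest one, and it is the closure of a face $F\subseteq\B$. Let $y$ be the point of $\bar F$ nearest to $x$.

Every simplex that does not contain $\bar F$ is at a distance of larger order than $h$ from $y$. Hence $y\in F$. Moreover, on any fixed ball, the sets $(\bar\A_t-y)/h$ and $(\B-y)/h$ eventually coincide with the cones $\sC_t$ and $\sB$ of $F$. The point $y$ eventually lies in the window of $J$, so $\dim F\ge k$.

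We may assume that $y\to y_\infty$ and $z:=(x-y)/h\to z_\infty\in\sB$. Let $\|\cdot\|$, $\omega_\tB$ and $\omega_\tL$ be formed from the cones of $F$ and the variances $V_t(y_\infty)$. By continuity in the variances, $\omega_\tB\le\bar\omega_\tB(k)$ and $\omega_\tL\le\bar\omega_\tL(k)$.

\medskip\textit{Step 2: The difference of the two candidates.}
Let $G(u)=h^{-s}(m'-m)(y+hu)$, so that $G\in2\cH$. By the intermediate value theorem, each pure cube $Q\subseteq\A_t$ contains a point $y+hu_Q$ with
\[
T_Q(m)-T_Q(m')=\sqrt{N_Q}\,h^sG_t(u_Q)/\widehat\sigma_Q .
\]
The squares of these differences sum to at most $S^2$ over the window. Recall that $nh^{2s+d}=2^l$. On $\cE_n$ it follows that, for every fixed $A$,
\begin{equation}\label{eq:riem}
\sum_{t}\frac1{V_t(y_\infty)}\sum_{Q\subseteq\A_t,\ |u_Q|\le A}l^{-d}G_t(u_Q)^2\le D+o(1).
\end{equation}
These are Riemann sums of mesh $1/l$.

The Taylor polynomial of $G_t$ at the origin stays bounded. Otherwise, $G_t$ divided by the norm of that polynomial would converge locally uniformly, along a subsequence, to a nonzero polynomial. The sums in \eqref{eq:riem} over a ball inside $\sC_t$ would then diverge. By the Arzel\`a--Ascoli theorem, we may therefore assume that $G\to G_\infty\in2\cH$ locally uniformly. Then \eqref{eq:riem} gives $\|G_\infty\|^2\le D$.

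\medskip\textit{Step 3: Claims (i)--(iii).}
By \eqref{eq:scale}, $\tau_G(z)\to\tau_{G_\infty}(z_\infty)\le D^r\omega_\tB$, so (i) cannot fail. In case (ii), $G_\infty\in\cH$. The pair $(-G_\infty,G_\infty)$ then gives $2\tau_{G_\infty}(z_\infty)\le(4D)^r\omega_\tB$, so (ii) cannot fail. A failure of (iii) would give $\tau_{G_\infty}\ge\epsilon$ on the unbounded set $\sB$, contrary to Lemma \ref{lem:mod}(i).

\medskip\textit{Step 4: Claim (iv).}
For $s>2$, claim (iv) follows from (i) and Lemma \ref{lem:mod}(iii). Let $s\le2$, and suppose (iv) fails. Define the pair $U$ by starting from $h^{-s}\{m(y+hu)-(0,\theta(m))\}$ and subtracting, from both components, the Taylor polynomial of degree $p$ of component $0$ at the origin. Then $U$ and $U+G$ belong to $\cH$. On any fixed ball, eventually $\tau_U\le0$ on $\sB$. The left side of (iv) is $h^s\tau_{U+G}(z)$, and it is positive. Since $\tau_G(z)$ is bounded and $\tau_U(z)\le0$, the value $\tau_U(z)$ is bounded.

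We claim that there are pairs $\ell(u)=(0,b^\top u)$, with $[\ell_1]_s=0$ and $b^\top u\le0$ on $\sB$, such that the derivatives of $U-\ell$ of order at most $p$ are bounded at the origin. For $s\le1$, take $b=0$. For $1<s\le2$, write
\[
\tau_U(u)=\tau_U(0)+\beta^\top u+O(|u|^s).
\]
The gradient $\beta$ need not be bounded. However, $0$ and $2z$ belong to $\sB$, so
\[
0\ge\tau_U(0)=2\tau_U(z)-\tau_U(2z)+O(1)\ge-C .
\]
Choose finitely many $e_j\in\sB$ that generate a convex cone containing $\sB$. From $\tau_U(e_j)\le0$ we obtain $\beta^\top e_j\le C$. Hoffman's bound now gives $b$ with $b^\top e_j\le0$ for all $j$ and $|\beta-b|\le C$. This proves the claim.

Fix $\epsilon'>0$. By Lemma \ref{lem:cut}, a single cutoff $\chi$, equal to one at every $z$ in the sequence, makes the seminorms of
\[
\widetilde m=\ell+\chi(U-\ell),\qquad \widetilde m'=\ell+\chi(U+G-\ell)
\]
at most $L+\epsilon'$. Eventually, $\tau_{\widetilde m}(u)=\chi(u)\tau_U(u)+(1-\chi(u))b^\top u\le0$ on all of $\sB$. Also, $\|\widetilde m'-\widetilde m\|^2=\|\chi G\|^2\le D+o(1)$. After multiplication by $L/(L+\epsilon')$, both pairs belong to $\cH$, and \eqref{eq:scale} gives
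\[
\tau_{U+G}(z)=\tau_{\widetilde m'}(z)\le(1+\epsilon'/L)D^r\omega_\tL+o(1).
\]
For small $\epsilon'$, this contradicts the failure of (iv). \qed

\subsection{Proof of Lemma \ref{lem:sep}}

(i) If $u$ and $w$ lie in the supports of different terms, then $|u-w|\ge Ah/2$, while the $p$th derivatives at both points are $O(h^{s-p})$. The H\"older quotient is therefore at most $L$ for large $A$. In every other case, only one term contributes to the quotient. All supports shrink to $x_0$, and the cones are invariant along the face. This gives the last statement.

(ii) By (i) and continuity, $\E[\delta_j^2(g)]=nh^{2s+d}(\|g\|_{x_0}^2+o(1))$ uniformly in $j$, and $nh^{2s+d}=\log n$. The summands of $\delta_j^2(g)$ are nonnegative and $O(h^{2s})$. By Bernstein's inequality, a deviation from the mean larger than one has probability at most $2\exp(-1/(Ch^{2s}\log n))$. A union bound finishes the proof. \qed

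\subsection{Proof of Theorem \ref{thm:B}}

(i) A cube of level $\bar l$ and type $k$ lies within $C\bar lh_{\bar l}$ of a face of dimension $k$. There are thus at most $C\bar l^{\,2d}h_{\bar l}^{-k}$ such cubes. For large $n$, this number is below $n\le\exp(2^{\bar l})$, so all of them are tested. Consequently, uniformly over $m\in\cM_{\bar l}$ and boundary cubes $J$ of level $\bar l$,
\begin{equation}\label{eq:top}
S_J(m)^2\le\Big(\frac{2k_J}{2s+d}+o(1)\Big)\log n,
\qquad
S_J(m)^2=o(\log n)\ \text{ if }R_J(m)=1 .
\end{equation}
On $\cE_n$, Lemma \ref{lem:loc}(i) gives $\sup_\B|\tau_{m'}-\tau_m|\le(\Lambda_\tB+o(1))\psi_n$ for all $m,m'\in\cM_{\bar l}$. By Lemma \ref{lem:cov}, the event $\cE_n\cap\{\mu\in\cM_{\bar l}\}$ has probability tending to one. On this event, the error of the midpoint is at most half of the last bound.

(ii) Choose $x_0$ and $\kappa$ with $c<(4D_\kappa)^r\omega_\tB(x_0)$. By \eqref{eq:scale} and Lemma \ref{lem:mod}(ii), there are a compactly supported $g\in2\cH$ and $z\in\sB(x_0)$ with $\|g\|_{x_0}^2<4D_\kappa$ and $\tau_g(z)>c$. Take Gaussian errors and $\mu=\frac12\sum_j\zeta_jg^{(j)}$, where the $\zeta_j$ are independent uniform signs. By Lemma \ref{lem:sep}(i), and because $\mu\to0$ uniformly, these distributions eventually belong to $\cP$.

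An estimator with uniform error at most $c\psi_n/2$ recovers every $\zeta_j$ from its sign at $y_j+hz$. By Lemma \ref{lem:sep}(ii), there is $\eta>0$ such that $\max_j\delta_j^2(g)\le8(1-\eta)\log N$ with probability tending to one. Given such scores, the signs enter independent Gaussian shift experiments. The probability of recovering all of them is at most
\[
\prod_{j\le N}\Phi(\delta_j(g)/2)\le\exp\Big(-N\Phi\big(-\sqrt{2(1-\eta)\log N}\big)\Big)\to0 .
\]
This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:L}}

(i) Honesty is Lemma \ref{lem:cov} with $l=1$. Let $m,m'\in\cM_{\bar l}$. Some cube of level $\bar l$ contains a maximizer of $\tau_{m'}$. The cube $J$ of the same type with $R_J(m')=1$ then also contains a maximizer $x$. By \eqref{eq:top},
\[
\big(S_J(m)+S_J(m')\big)^2\le\Big(\frac{2k_J}{2s+d}+o(1)\Big)\log n .
\]
On $\cE_n$, Lemma \ref{lem:loc}(iv) gives $\theta(m')-\theta(m)\le(\Lambda_\tL+o(1))\psi_n$. Both claims follow, since $\cM_1\subseteq\cM_{\bar l}$ and $P[\mu\in\cM_{\bar l}]\to1$ uniformly.

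(ii) Choose $x_0$ and $\kappa$ with $c<D_\kappa^r\omega_\tL(x_0)$. By \eqref{eq:scale} and Lemma \ref{lem:mod}(ii), there are compactly supported $m,m'\in\cH$ with
\[
\tau_m\le0\text{ on }\sB(x_0),\qquad \rho:=\max_{\sB(x_0)}\tau_{m'}>c,\qquad \|m'-m\|_{x_0}^2<D_\kappa .
\]
Let $P_0$ be the law of the sample under Gaussian errors and regression functions $\sum_jm^{(j)}$. Obtain $P_j$ by replacing $m^{(j)}$ with $m'^{(j)}$. By Lemma \ref{lem:sep}(i), all these laws eventually belong to the model. The LBATE is $0$ under $P_0$ and $\rho\psi_n$ under each $P_j$.

Write $\delta_j=\delta_j(m'-m)$. For some $\eta\in(0,1)$, we have $\max_j\delta_j^2\le2(1-\eta)\log N$ with probability tending to one. Condition on such scores. Under $P_0$, the likelihood ratios $Z_j=dP_j/dP_0$ are independent, with $\log Z_j\sim\mathsf{Normal}(-\delta_j^2/2,\delta_j^2)$. Hence
\[
\E[Z_j^{1+\eta}]=\exp\big(\eta(1+\eta)\delta_j^2/2\big)\le N^{\eta-\eta^3},
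\]
and the von Bahr--Esseen inequality gives $\E|N^{-1}\sum_j(Z_j-1)|^{1+\eta}\le4N^{-\eta^3}$. Thus the total variation distance between $P_0$ and $N^{-1}\sum_jP_j$ tends to zero.

Under $P_0$, an honest interval therefore contains both $0$ and $\rho\psi_n$ with probability at least $1-2\alpha-o(1)$. This is the first claim. The second follows because the events $\{|\widetilde\theta|\le c\psi_n/2\}$ and $\{|\widetilde\theta-\rho\psi_n|\le c\psi_n/2\}$ are disjoint. \qed

\subsection{Proof of Theorem \ref{thm:R}}

Parts (i) and (ii) follow from \eqref{eq:const} and Lemma \ref{lem:mod}.

For (iii), only points with $k(x)=1$ matter. After a rigid motion, $\sC_1=\{u_2\ge0\}$, $\sC_0=\{u_2\le0\}$, $\sB=\{u_2=0\}$ and $z=0$. Write $V=V_1(x)$ and $\bar u=(u_1,-u_2)$. Suppose $\tau_m\le0$ on $\sB$ and $\tau_{m'}(0)=\rho>0$. For $u\in\sC_1$, comparison with the points $(u_1,0)$ and $0$ gives
\[
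m_1(u)-m_0(\bar u)\le2Lu_2^s,\qquad m_1'(u)-m_0'(\bar u)\ge\rho-2L|u|^s .
\]
Let $g=m'-m$. Since $g_1(u)^2+g_0(\bar u)^2\ge\frac12(g_1(u)-g_0(\bar u))^2$, polar coordinates give
\begin{equation}\label{eq:par}
\|g\|_x^2\ge\frac1{2V}\int_{\sC_1}\big(\rho-2L|u|^s-2Lu_2^s\big)_+^2du
=\frac{\pi\gamma_ss^2\rho^{1/r}}{4(s+1)(s+2)(2L)^{2/s}V}.
\end{equation}
Equality holds for the pairs
\[
m_1=-m_0=L|u_2|^s,\qquad m_1'=-m_0'=\max\{L|u_2|^s,\ \rho/2-L|u|^s\},
\]
which belong to $\cH$. Setting the right side of \eqref{eq:par} equal to one determines $\omega_\tL(x)$, and hence $\Lambda_\tL$.

For $\omega_\tB$, we only know that $g_1(u)-g_0(\bar u)\ge\rho-4L|u|^s$, where $\rho=\tau_g(0)$. The resulting bound is attained by $g_1=-g_0=(\rho/2-2L|u|^s)_+$. This replaces $\gamma_s$ by $2^{-2/s}$ in \eqref{eq:par}, so
$\Lambda_\tB=(4\cdot2^{2/s}\gamma_s)^r\Lambda_\tL=2\gamma_s^r\Lambda_\tL$. The strict inequalities follow from $2^{-2/s}<\gamma_s<1$.

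Finally, $\pi\gamma_1/2$ is the area of $\{u\in\sC_1:|u|+u_2\le1\}=\{0\le u_2\le(1-u_1^2)/2\}$. This area is $2/3$, so $\gamma_1=4/(3\pi)$. \qed

\subsection{Proof of Theorem \ref{thm:H}}

(i) Work on $\cE_n\cap\{\mu\in\cM_{\bar l}\}$, and let $m\in\cM_{\bar l}$. Apply Lemma \ref{lem:loc}(ii) to the ordered pair $(\mu,m)$, at a cube of rank one for $m$ that contains a maximizer of $\tau_m$. With \eqref{eq:top}, this gives $\theta(m)-\LB\le(\Lambda_\tB/2+o(1))\psi_n$. Next apply Lemma \ref{lem:loc}(iii) to $(m,\mu)$. Since $\tau$ is constant,
\[
\LB-\theta(m)=\min_\B(\tau-\tau_m)\le o(\psi_n).
\]
Both bounds are uniform in $m$, and (i) follows.

(ii) Take $g$ from the proof of Theorem \ref{thm:B}(ii), with $2c$ in place of $c$. Repeat the proof of Theorem \ref{thm:L}(ii) with $m=0$ and $m'=g/2$, adding the polynomials $\mu$ to all regression functions. This leaves the seminorms unchanged, shifts every LBATE by the same constant, and makes $P_0$ the law of the sample under $P$. The moment bound holds for large $n$ because $P$ is interior Gaussian. \qed

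\subsection{Proof of Theorem \ref{thm:I}}

(i) For large $l$, the right side of \eqref{eq:test} is at most $2\cdot2^{l/2}$. By Lemma \ref{lem:loc}(i), there are thus $l_1$ and $C_0\ge1$ with the following property on $\cE_n$. If $l\ge l_1$, $m,\mu\in\cM_l$, and $x\in\B$ lies in a cube of level $l$ whose ranks for $m$ and $\mu$ are both at most $\exp(2^l)$, then
\begin{equation}\label{eq:ind}
|\tau_m(x)-\tau(x)|\le C_0h_l^s .
\end{equation}
Put $A=C_0/(1-2^{-r})$, $C_1=(2A+2C_0)^{1/s}$ and $c_1=2C_1^{2s+d}$, and write $u_n=u_n(P,c_1)$. Fix a large $l_*\ge l_1$ and work on $\cE_n\cap\{\mu\in\cM_{l_*}\}$. For $m\in\cM_1$, let
\[
\cD_l=\{x\in\B:\ \tau_m(x)\vee\tau(x)\ge\LB-Ah_l^s\}.
\]

We show by downward induction that \eqref{eq:ind} holds on $\cD_l$, for as long as $l\ge l_*$ and $h_l>u_n$. At level $\bar l$ it holds on all of $\B$, whatever the value of $u_n$. Suppose it holds on $\cD_{l+1}$, and let $x\in\cD_l\subseteq\cD_{l+1}$. Then
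\[
\tau_m(x)\wedge\tau(x)\ge\LB-Ah_l^s-C_0h_{l+1}^s=\LB-Ah_{l+1}^s .
\]
Let $J\ni x$ be a cube of level $l$. Every cube of the same type ranked no later than $J$, for $m$ or for $\mu$, therefore meets $\cD_{l+1}$. On $\cD_{l+1}$ we have
$\tau\ge\LB-(A+C_0)h_{l+1}^s\ge\LB-(C_1h_l)^s$. Since $C_1h_l>u_n$,
\[
\log\mathcal N_P(C_1h_l)\le n(C_1h_l)^{2s+d}/c_1=2^{l-1}.
\]
Both ranks of $J$ are thus at most $Cl^d\exp(2^{l-1})\le\exp(2^l)$. This proves \eqref{eq:ind} at $x$.

The induction stops at a level $l$ with $l=l_*$ or $h_{l-1}\le u_n$. Since $u_n^s\ge n^{-r}$, in both cases $h_l^s\le2^{l_*}u_n^s$. The maximizers of $\tau$ belong to $\cD_l$, and so do those of $\tau_m$ if $\theta(m)\ge\LB$. Hence $|\theta(m)-\LB|\le C_0h_l^s$. By Lemma \ref{lem:cov}, $|\CI|\le2^{l_*+1}C_0u_n^s$ with probability at least $1-2^{1-l_*}\alpha-o(1)$. Since $l_*$ can be arbitrarily large, (i) follows.

(ii) Choose $u\ge u_n(P,c_0)/2$ with $nu^{2s+d}\le c_0\log(e\,\mathcal N_P(u))$. Since $\mathcal N_P(u)\le C(1+u^{-d})$, we have $u\to0$. Let $\phi$ be smooth, supported in the open unit ball, with $\phi(0)=1$. Choose $A$ so that $2A^{-s}[\phi]_s\le L-[\mu_1]_s$.

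Let $y_1,\dots,y_N$ be a maximal $2Au$-separated subset of $\{x\in\B:\tau(x)\ge\LB-u^s\}$. Then $e\,\mathcal N_P(u)\le CN$. Obtain $P_j$ by adding $2u^s\phi((\cdot-y_j)/(Au))$ to $\mu_1$. For large $n$, each $P_j$ belongs to $\cP$, and its LBATE exceeds that of $P$ by at least $u^s$.

The sample likelihood ratios $Z_j$ are independent given the scores, with conditional mean one. They also satisfy
$\E[Z_j^2]\le\exp(Cnu^{2s+d})\le(CN)^{Cc_0}$. If $Cc_0\le1$, it follows that
\[
\E\Big[\Big(\frac1N\sum_jZ_j-1\Big)^2\Big]\le\frac{(CN)^{Cc_0}-1}N\le C^2c_0 .
\]
For small $c_0$, the mixture of the alternatives is thus within $\epsilon$ of the law of the sample in total variation. Under $P$, an honest interval then contains $\LB$ and a point at or above $\LB+u^s$ with probability at least $1-2\alpha-\epsilon-o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:C}}

Apart from Theorem \ref{thm:R}(iii), the preceding proofs use three properties of $\B$: it is a subcomplex, it lies in the closure of each region used, and its tangent cones are unbounded. All three hold here. The constants in \eqref{eq:test} already allow $d+1$ types, and the count before \eqref{eq:top} remains below $n$ for $k=d$. Every construction preserves the restriction $m_0\equiv0$. The proofs therefore apply unchanged.

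Let $s\le1$, and let $m,m',z$ be admissible for $\omega_\tL(x)$ with $m_1'(z)=\rho>0$. Now $m_1\le0$ on all of $\sC_1(x)$. Hence $|m_1'-m_1|\ge\phi:=(\rho-L|\cdot-z|)_+$ there if $s=1$, and in general $|m_1'-m_1|\ge\phi$ with $\phi(u)=(\rho-L|u-z|^s)_+$. Thus $\|(0,\phi)\|_x\le1$. The pairs $(0,\pm\phi)$ belong to $\cH$, so \eqref{eq:scale} gives $2\rho\le4^r\omega_\tB(x)$. With Lemma \ref{lem:mod}(iii), this yields $\omega_\tL(x)=\frac124^r\omega_\tB(x)$, and hence $\Lambda_\tL=\Lambda_\tB/2$. \qed

\begin{thebibliography}{99}\small

\bibitem{AKM} I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. \textit{Quarterly Journal of Economics}, 139:305--358, 2024.

\bibitem{AK} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \textit{Econometrica}, 86:655--683, 2018.

\bibitem{BE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \textit{Annals of Mathematical Statistics}, 36:299--303, 1965.

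\bibitem{Ber} K. Bertin. Asymptotically exact minimax estimation in sup-norm for anisotropic H\"older classes. \textit{Bernoulli}, 10:873--888, 2004.

\bibitem{CL} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \textit{Annals of Statistics}, 32:552--576, 2004.

\bibitem{CTY} M. D. Cattaneo, R. Titiunik and R. Yu. Estimation and inference in boundary discontinuity designs: Location-based methods. arXiv:2505.05670, 2025.

\bibitem{CLR} V. Chernozhukov, S. Lee and A. M. Rosen. Intersection bounds: Estimation and inference. \textit{Econometrica}, 81:667--737, 2013.

\bibitem{Don} D. L. Donoho. Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. \textit{Probability Theory and Related Fields}, 99:145--170, 1994.

\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. \textit{Annals of Statistics}, 19:668--701, 1991.

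\bibitem{DS} L. D\"umbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. \textit{Annals of Statistics}, 29:124--152, 2001.

\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \textit{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{IW} G. Imbens and S. Wager. Optimized regression discontinuity designs. \textit{Review of Economics and Statistics}, 101:264--278, 2019.

\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

\bibitem{Kor} A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \textit{Theory of Probability and Its Applications}, 38:737--743, 1993.

\bibitem{Lep} O. V. Lepskii. Estimation of the maximum of a nonparametric signal to within a constant. \textit{Theory of Probability and Its Applications}, 38:152--158, 1993.

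\bibitem{LT} O. V. Lepski and A. B. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \textit{Probability Theory and Related Fields}, 117:17--48, 2000.

\bibitem{WBS} Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. \textit{IEEE Transactions on Information Theory}, 65:7350--7366, 2019.

\bibitem{Zai} A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \textit{Probability Theory and Related Fields}, 74:535--566, 1987.

\bibitem{Zhao} R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

\bibitem{ZF} T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

\end{thebibliography}

\end{document}
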